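\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kMeans}{\textsc{$k$-Means}}
\newcommand{\kMedian}{\textsc{$k$-Median}}

\title{\bf The Optimal Error of $k$-Means Coresets Under Gaussian Noise}
\author{Claude}
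\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate a \kMeans\ coreset can be when each of $n$ points in $\R^d$ is seen only after the addition of $N(0,\sigma^2I_d)$ noise. Let $\rho=\sigma^2n/\OPT$. For general datasets, the known bound on the error due to noise is $O(d\rho+\sqrt{d\rho})$. We find the smallest quantity $D^\star$ with which any algorithm can replace $d$ in this bound. For $d\ge k\ge2$ and $n=\Omega(d^2)$, it is $\Theta(\log k)$ as long as $n\le\exp(k^{1/2-\Omega(1)})$, and in general it is $\min\{1,\sqrt k/\log n\}$ up to $\mathrm{polylog}(k)$ factors. Thus the optimal error is independent of the dimension and tends to zero with $n$, but it begins to fall only when $n$ is exponential in about $\sqrt k$. Nothing is assumed about the data. The value $O(\log k)$ is attained in polynomial time by a coreset with an additive offset. We also show that $\rho=\Theta(1/\log k)$ is the critical noise level for the weaker task of finding near-optimal centers from polynomially many points.
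\end{abstract}

\tableofcontents

\section{Introduction}

Given a dataset $P$ of $n$ points in $\R^d$, \kMeans\ asks for a set $C$ of $k$ centers that minimizes $\cost(P,C):=\sum_{p\in P}\dist^2(p,C)$. We write $\OPT_P$ for the minimum. A coreset \cite{HM04} is a small weighted set whose cost is close to that of $P$ for every choice of $C$. When $P$ is available, the size needed for relative error $\eps$ is now known to be $\widetilde\Theta(\min\{k^{3/2}\eps^{-2},k\eps^{-4}\})$ \cite{CLSSS22,HLW24,HHLX26}.

Often one holds only a perturbed copy $\hP$ of the data, because the measurements are imprecise or because noise was added for privacy. Huang, Li, Vishnoi, Yang and Zhao \cite{HLVYZ25} posed the problem of building a coreset for $P$ from $\hP$ alone. When every coordinate receives independent noise of variance $\sigma^2$, they obtain relative error
\begin{equation}\label{eq:old}
\eps+O\big(d\rho_P+\sqrt{d\rho_P}\big),\qquad\text{where }\rho_P:=\frac{\sigma^2n}{\OPT_P}.
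\end{equation}
They also prove a sharper bound for near-optimal centers, assuming that $P$ is cost-stable and has no strong outliers.

Bound \eqref{eq:old} is informative only when $\rho_P\ll1/d$, and it does not improve as more data arrive. The same paper shows that $\hP$ itself can have error $\Omega(d\rho_P)$, and leaves the tightness of the square-root term open. But an algorithm need not imitate $\hP$. It knows the distribution of the noise and may try to undo it. We therefore ask: \emph{How much of the error caused by noise can the best algorithm remove, and how much data does it need to do so?}

\subsection{Our contributions}

We answer this question for Gaussian noise. Let $D^\star$ be the smallest quantity with which some algorithm can replace $d$ in \eqref{eq:old} (Definition~\ref{def:D}). Our main result (Theorem~\ref{thm:main}) states that, for $d\ge k\ge2$ and $n=\Omega(d^2)$,
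\[
D^\star=\begin{cases}\Theta(\log k)&\text{if }\log n\le k^{1/2-\Omega(1)},\\[2pt]
\min\{1,\sqrt k/\log n\}\ \text{ up to $\mathrm{polylog}(k)$ factors}&\text{for all such }n.\end{cases}
\]
The upper bounds need no stability, boundedness or smoothness of the data, and they hold with coresets of the optimal noise-free size. The lower bounds hold for all algorithms, whatever their running time or output size.

When $n$ is a large polynomial in $k$ and $d$, we obtain more. The optimal error is $\Theta(\sqrt{\rho_P\log k})$ at every noise level $\rho_P\le1/\log k$, so a square-root term is necessary. At $\rho_P=\Theta(1/\log k)$, no algorithm can even find near-optimal centers (Theorem~\ref{thm:level}). A coreset with an additive offset reaches the optimal error in polynomial time (Theorem~\ref{thm:poly}). Finally, independence of the dimension fails for \kMedian, where $d$ is replaced by roughly $\sqrt d$ (Theorem~\ref{thm:median}).

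\subsection{Related work}

\textbf{Coresets for clustering (with noise).}
The noise-free upper bounds are proved in \cite{CLSSS22,HLW24,BCPSS24}, and the matching lower bounds in \cite{HLW24,HHLX26}. The closest work to ours is \cite{HLVYZ25}, whose model we use. Prabhu, Schwiegelshohn and Shyam \cite{PSS26} study a different model, in which an adversary corrupts a coreset after it is built. Coresets with an offset, and their construction by principal component analysis, are due to Feldman, Schmidt and Sohler \cite{FSS13}.

\smallskip\noindent
\textbf{Clustering under noise.}
Loustau \cite{Lou13} analyzes \kMeans\ with deconvolution kernels under regularity assumptions on the underlying density. In fixed dimension and under moment conditions, Gaussian deconvolution in Wasserstein distance has rate $1/\sqrt{\log n}$ \cite{DM13}. This agrees with our result for constant $k$ and $d$. Our concern is the dependence on these two parameters, which decides whether deconvolution helps at a given sample size. The quantity $kd+n\log k$ behind our $O(\log k)$ upper bound is familiar from structured matrix denoising \cite{KLTZ19}, and Lemma~\ref{lem:union} is the usual argument for it.

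\smallskip\noindent
\textbf{Polynomial and analytic methods.}
We use approximate inclusion--exclusion, due to Linial and Nisan \cite{LN90}, and minimum-distance estimation in the manner of Yatracos \cite{Yat85}. Hadamard's convexity theorems were used to invert noise in population recovery \cite{MS13,PSW17}, and \cite{PSW17} proves an exponential lower bound for bit-flip noise that is related to Section~\ref{sec:level}. Lower bounds by moment matching follow \cite{LNS99,WY16}. The way we nest two moment-matching constructions is inspired by the composition of dual polynomials \cite{BT13,She13}.

\section{Noise model and metric for coreset quality}\label{sec:model}

This section fixes the model and defines $D^\star$. Throughout, $k\ge2$, logarithms are natural, and $c_0,c_1,\dots$ are sufficiently large absolute constants. A \emph{center set} is a nonempty subset of $\R^d$ with at most $k$ points.

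\smallskip\noindent
\textbf{Noise model.}
The dataset $P=(p_1,\dots,p_n)$ is arbitrary and may contain repetitions. We observe $\hP=(p_i+\xi_i)_{i\le n}$, where the $\xi_i\sim N(0,\sigma^2I_d)$ are independent and $\sigma$ is known. This is the Gaussian case of noise model II in \cite{HLVYZ25}. All proofs rescale so that $\sigma=1$.

\smallskip\noindent
\textbf{The metric.}
For a finite set $S\subset\R^d$ with nonnegative weights, let
\[
\err(S,P):=\sup_C\frac{|\cost(S,C)-\cost(P,C)|}{\cost(P,C)},
\]
where the supremum is over center sets. The metric of \cite{HLVYZ25} divides by $\cost(S,C)$. The two agree within a factor of $2$ once either is at most $1/2$. Unlike the constructions of \cite{HLVYZ25}, ours do not require $S\subseteq\hP$.

\begin{definition}[\bf Effective dimension of the noise]\label{def:D}
$D^\star=D^\star(n,d,k)$ is the infimum of all $D$ for which some randomized algorithm, with no limit on time or output size, has the following property. For every $P$ with $\OPT_P>0$, on input $\hP$ it returns a weighted set $S$ such that, with probability at least $0.9$,
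\[
\err(S,P)\le D\rho_P+\sqrt{D\rho_P}.
\]
\end{definition}

\noindent
The analysis behind \eqref{eq:old} gives $D^\star=O(d)$. Size plays no role in the definition because the output can be compressed afterwards. Indeed, for $\eps\in(0,1)$, an $\eps$-coreset of $S$ has error at most $\eps+2\err(S,P)$ with respect to $P$. Such a coreset of size $\widetilde O(\min\{k^{3/2}\eps^{-2},k\eps^{-4}\})$ exists, and is found in polynomial time with probability $0.99$ \cite[Theorem 1]{BCPSS24}.

\smallskip\noindent
\textbf{Basic tools.}
We use the following two facts repeatedly.

\begin{fact}\label{fact:square}
Let $a,b\ge0$.
(a) If $x,y\ge0$ and $|x^2-y^2|\le a(x+y)+a^2$, then $|x-y|\le2a$.
(b) If finitely many $x_j\ge0$ and $y_j\in\R$ satisfy $|y_j-x_j^2|\le2ax_j+b$, and $x=\min_jx_j$, then $|\min_jy_j-x^2|\le2ax+a^2+b$.
\end{fact}
\begin{proof}
(a) If $|x-y|>2a$, then $x+y>2a$, so $|x^2-y^2|>2a(x+y)\ge a(x+y)+a^2$. (b) The upper bound is immediate. For the lower bound, $x_j=x+s$ gives $x_j^2-2ax_j\ge x^2-2ax+s^2-2as\ge x^2-2ax-a^2$.
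\end{proof}

\noindent
For a center set $C$, define
\[
\psi_C(p,\xi):=\dist^2(p+\xi,C)-\dist^2(p,C)-\|\xi\|^2,\qquad
w_C(p,\xi):=\max_{c\in C}\frac{|\ip{\xi}{p-c}|}{\|p-c\|},
\]
with $0/0=0$. Fact~\ref{fact:square}(b) and the usual bound on a maximum of $k$ Gaussians give
\begin{equation}\label{eq:psi}
|\psi_C|\le2w_C\,\dist(p,C)+w_C^2,\qquad \E\,w_C^4=O(t^2\log^2k)\ \text{ for }\xi\sim N(0,tI_d).
\end{equation}

\begin{fact}[\bf VC inequality]\label{fact:vc}
If $X_1,\dots,X_n$ are independent and $\mathcal A$ is a class of sets of VC dimension $v\ge1$, then
$\E\sup_{A\in\mathcal A}\big|\frac1n\sum_i(\one_A(X_i)-\Pr[X_i\in A])\big|=O(\sqrt{v/n})$.
The sets defined by a fixed Boolean formula in $m$ affine inequalities in $s$ fixed features have $v=O(ms\log 2m)$.
\end{fact}

\noindent
The first statement is \cite[Theorem 8.3.23]{Ver18}, whose proof by symmetrization does not need the $X_i$ to be identically distributed. The second follows from the Sauer--Shelah lemma.

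\section{Theoretical results}\label{sec:results}

This section states the results and outlines their proofs. We start with the main theorem.

\begin{theorem}[\bf Optimal error under Gaussian noise]\label{thm:main}
Let $d\ge k\ge2$ and $n\ge c_0d^2$.
\begin{enumerate}
\item[(i)] For fixed $\beta\in(0,1/2)$, if $n\le\exp(k^{1/2-\beta})$, then $D^\star=\Theta_\beta(\log k)$.
\item[(ii)] In all cases,
\[
\Omega(\log^{-3}k)\cdot\min\Big\{1,\frac{\sqrt k}{\log n}\Big\}\ \le\ D^\star\ \le\ O(\log^3k)\cdot\min\Big\{1,\frac{\sqrt k}{\log n}\Big\}.
\]
\end{enumerate}
\end{theorem}

\noindent
It is a consequence of the next two theorems, proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}[\bf Upper bound]\label{thm:upper}
For every $d\ge1$ and $n\ge kd$,
\[
D^\star=O\Big(\min\Big\{\log k,\ \frac{\sqrt k\log^3k}{\log(n/d)}\Big\}\Big).
\]
\end{theorem}

\begin{theorem}[\bf Lower bound]\label{thm:lower}
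For $d\ge k$, $n\ge c_0k$ and every $0<h\le\log k$,
\[
D^\star=\Omega\bigg(\frac{h^4}{\log^2k\cdot\big(\log k+e^{h/2}k^{-1/2}\log n\big)}\bigg).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $n\ge kd$ and $\log(n/d)\ge\frac12\log n$, so Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds, apply Theorem~\ref{thm:lower} with $h=2\beta\log k$ in (i) and $h=1/2$ in (ii).
\end{proof}

\noindent
The quantity $D^\star$ is a worst case over noise levels. The next theorem gives a lower bound at each level separately, and also covers algorithms that only output centers.

\begin{theorem}[\bf Lower bounds at a given noise level]\label{thm:level}
Let $d\ge k\ge c_0$ and $k^5\le n\le\exp(k^{1/4})$.
\begin{enumerate}
\item[(i)] For every $0<\rho\le1/\log k$ and every coreset algorithm, there is a dataset with $\rho_P=\Theta(\rho)$ on which $\err(S,P)=\Omega(\sqrt{\rho\log k})$ with probability at least $1/4$.
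\item[(ii)] For every algorithm that maps $\hP$ to a center set $C$, there is a dataset with $\rho_P=\Theta(1/\log k)$ on which $\cost(P,C)\ge(1+\Omega(1))\OPT_P$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\noindent
Conversely, if $\rho_P\log k\to0$ and $n\ge kd$, then by Theorem~\ref{thm:upper} the optimal centers of the coreset have approximation ratio $1+o(1)$ on $P$. The algorithm behind Theorem~\ref{thm:upper} is an exhaustive search. Its first bound can be reached efficiently if the coreset carries one extra number.

\begin{theorem}[\bf Polynomial-time coreset with an offset]\label{thm:poly}
Let $n\ge k^2d$, $\eps\in(0,1)$ and $\OPT_P>0$. In polynomial time, Algorithm~\ref{alg:pca} returns a weighted set $S$ of size $\widetilde O(k^{7/2}\eps^{-4})$ and a real number $\Delta$ such that, with probability at least $0.9$, every center set $C$ satisfies
\[
|\cost(S,C)+\Delta-\cost(P,C)|\le O\big(\eps+\rho_P\log k+\sqrt{\rho_P\log k}\big)\cdot\cost(P,C).
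\]
This holds for any noise with independent coordinates of mean $0$, variance $\sigma^2$ and sub-Gaussian norm $O(\sigma)$.
\end{theorem}

\begin{algorithm}[t]
\caption{A coreset with an offset from noisy data}\label{alg:pca}
\begin{algorithmic}[1]
\State Let $r=k+\lceil k/\eps^2\rceil$, and view $\hP$ as an $n\times d$ matrix.
\State Let $\Pi$ be the projection onto the top $\min\{r,d\}$ right singular vectors of $\hP$.
\State Compute a $(1/r)$-coreset $S$ of the rows of $\hP\Pi$ by \cite{BCPSS24}.
\State Return $S$ and $\Delta=\|\hP(I-\Pi)\|_F^2-\sigma^2nd$.
\end{algorithmic}
\end{algorithm}

\smallskip\noindent
\textbf{Comparison with the previous bound.}
To make the noise term at most $\eta<1$, bound \eqref{eq:old} needs $\rho_P=O(\eta^2/d)$. Theorems~\ref{thm:upper} and~\ref{thm:poly} need only $\rho_P=O(\eta^2/\log k)$. The noise vectors may therefore be longer than the root-mean-square cluster radius by a factor of order $\eta\sqrt{d/\log k}$. Theorem~\ref{thm:upper} also reaches error $\eta$ at any noise level once $n\ge kd\cdot\exp(O(\rho_P\eta^{-2}\sqrt k\log^3k))$, which is linear in $d$.

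\smallskip\noindent
\textbf{Key ideas in the proof of Theorem~\ref{thm:upper}.}
The sample reveals the mass that the noisy distribution gives to each polytope with $O(k)$ facets, up to an error $\zeta=(d/n)^{\Omega(1)}$. We want the same masses at a smaller noise variance $t$. For a polytope with $T$ facets this is a problem in $T$ dimensions, and the three-lines theorem bounds the error by $2^{T/2}\zeta^{t/4}$. A Voronoi cell can have $k-1$ facets, which would lead to $t\approx k/\log n$. However, its indicator is uniformly close to a signed combination of indicators of polytopes with only $\widetilde O(\sqrt k)$ facets. This gives $t\approx\sqrt k/\log n$. It remains to pass from masses to costs, although neither the data nor the centers are bounded. We do this one dyadic variance at a time.

\smallskip\noindent
\textbf{Key ideas in the proofs of Theorems~\ref{thm:lower} and~\ref{thm:level}.}
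With one center on each coordinate axis, the cost measures the average of $\max_jx_j$. This behaves like the OR of the events $\{x_j\ge a\}$. We first build two laws on $\R$, only one of which puts noticeable mass at or above $a$, whose noisy versions are $\exp(-\widetilde\Omega(1/a^2))$-close. We then mix them across the coordinates so that the OR has different expectations under two hypotheses, while all terms involving fewer than about $\sqrt k$ coordinates cancel. The two exponents multiply, and telling the hypotheses apart takes $\exp(\widetilde\Omega(\sqrt k/a^2))$ points. For Theorem~\ref{thm:level}(ii), we place two such distributions far apart in an unknown order. A near-optimal solution must give more centers to the correct one.

\section{Proof of Theorem~\ref{thm:upper}: The upper bound}\label{sec:upper}

Let $\gamma_t=N(0,tI)$. In this section, for a signed measure $\Lambda$ we write $\Lambda_t:=\Lambda*\gamma_t$ and $\cost(\Lambda,C):=\int\dist^2(x,C)\,d\Lambda$. Let $\disc_m(\Lambda):=\sup_K|\Lambda(K)|$, where $K$ ranges over intersections of at most $m$ closed halfspaces. Put
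\[
W_s^2:=c_1\big(kd+s\log(ekn/s)\big),
\]
which increases with $s\le n$. The proof rests on three lemmas.

\begin{lemma}[\bf Noise against all clusterings]\label{lem:union}
With probability at least $0.99$, for every nonempty $I\subseteq[n]$ and every family $(z_i)_{i\in I}$ in $\R^d$ with at most $k$ distinct values,
\[
\Big|\sum_{i\in I}\ip{\xi_i}{p_i-z_i}\Big|\le W_{|I|}\Big(\sum_{i\in I}\|p_i-z_i\|^2\Big)^{1/2}.
\]
On this event, $|\sum_{i\in I}\psi_C(p_i,\xi_i)|\le2W_{|I|}\sqrt{\cost(P,C)}+W_{|I|}^2$ for all $I$ and $C$. The lemma also holds for the noise in Theorem~\ref{thm:poly}.
\end{lemma}

\begin{lemma}[\bf Learning the noisy distribution]\label{lem:learn}
Let $\mu$ and $\widehat\mu$ be the uniform probability measures on $P$ and $\hP$. Suppose $n/d\ge k^{c_2}$, and let $\zeta=(d/n)^{1/5}$. With probability at least $0.9$,
\begin{equation}\label{eq:test}
\disc_{2k}(\widehat\mu-\mu_1)\le\zeta\qquad\text{and}\qquad|\cost(\widehat\mu-\mu_1,C)|\le\zeta\big(1+\sqrt{\cost(\mu,C)}\big)\ \text{ for all }C.
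\end{equation}
\end{lemma}

\begin{lemma}[\bf Stability of deconvolution]\label{lem:stable}
Let $\kappa=8\sqrt{2k}\log(9k)$, $L\ge4\kappa\log k$ and $D=\kappa\log^2k/L$. Let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments, and suppose that $\Lambda=\mu-\nu$ satisfies $\disc_{2k}(\Lambda_1)\le e^{-L}$. Then for every center set $C$,
\[
|\cost(\Lambda,C)-\cost(\Lambda_1,C)|=O(R\sqrt D+D),\qquad\text{where }R:=\sqrt{\cost(\mu,C)}+\sqrt{\cost(\nu,C)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
To show $D^\star=O(D)$, it suffices to output a dataset $Q$ of $n$ points with
\begin{equation}\label{eq:goal}
\big|\sqrt{\cost(Q,C)}-\sqrt{\cost(P,C)}\big|=O(\sqrt{nD})\qquad\text{for all }C.
\end{equation}
Indeed, $\cost(P,C)\ge n/\rho_P$, so \eqref{eq:goal} implies $\err(Q,P)=O(D\rho_P+\sqrt{D\rho_P})$. For each bound we give a test that $P$ passes with probability at least $0.9$, and output any $Q$ that passes it.\footnote{For a measurable choice, double the tolerances and take the first passing $Q$ in an enumeration of the rational datasets. This changes only constants.}

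\emph{First bound.} Let $W=W_n=O(\sqrt{n\log k})$. By Chebyshev's inequality, $|\sum_i\|\xi_i\|^2-nd|=O(\sqrt{nd})\le W^2$ with probability $0.99$. Together with Lemma~\ref{lem:union}, this gives
\[
|\cost(\hP,C)-nd-\cost(P,C)|\le2W\sqrt{\cost(P,C)}+2W^2\qquad\text{for all }C.
\]
If $Q$ satisfies the same inequalities in place of $P$, then the triangle inequality and Fact~\ref{fact:square}(a) give \eqref{eq:goal} with $D=\log k$.

\emph{Second bound.} We may assume $\log(n/d)\ge c_3\sqrt k\log^2k$, since otherwise the first bound implies the second. Then Lemma~\ref{lem:learn} applies, and $L:=\log(1/2\zeta)=\Theta(\log(n/d))$ is at least $4\kappa\log k$. Output any $Q$ whose uniform measure $\nu$ satisfies \eqref{eq:test} in place of $\mu$. For $\Lambda=\mu-\nu$ we obtain $\disc_{2k}(\Lambda_1)\le e^{-L}$ and $|\cost(\Lambda_1,C)|\le e^{-L}(1+R)$. Since $e^{-L}\le1/L\le\min\{D,\sqrt D\}$, Lemma~\ref{lem:stable} gives $|\cost(\Lambda,C)|=O(R\sqrt D+D)$. Fact~\ref{fact:square}(a) now yields \eqref{eq:goal} with $D=O(\sqrt k\log^3k/\log(n/d))$.
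\end{proof}

\subsection{Proof of Lemma~\ref{lem:union}: Noise against all clusterings}

Fix $I$ of size $s$ and a labeling $I\to[k]$. As $(z_i)$ ranges over the families that are constant on each label, the vector $(p_i-z_i)_{i\in I}$ stays in a fixed linear subspace of dimension at most $kd+1$. The unit sphere of this subspace has a $\frac12$-net of size $5^{kd+1}$. Hence the projection of $(\xi_i)_{i\in I}$ onto it has norm above $W_s$ with probability at most $2\cdot5^{kd+1}e^{-\Omega(W_s^2)}$. There are at most $(ekn/s)^s$ choices of $I$ and the labeling. For large $c_1$, the total failure probability is at most $\sum_{s\ge1}e^{-5s}<0.01$.

For the second statement, note that
\[
\sum_{i\in I}\big(\dist^2(p_i+\xi_i,C)-\|\xi_i\|^2\big)=\min_{z\in C^I}\sum_{i\in I}\big(\|p_i-z_i\|^2+2\ip{\xi_i}{p_i-z_i}\big),
\]
and apply Fact~\ref{fact:square}(b). \qed

\subsection{Proof of Lemma~\ref{lem:learn}: Learning the noisy distribution}

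Let $\alpha=\sqrt{d/n}$, and let $\lesssim$ hide factors $k^{O(1)}$. Write $\psi_i=\psi_C(p_i,\xi_i)$. The condition $\psi_C(p,\xi)>v$ says that there is $c'\in C$ such that for all $c\in C$,
\[
\|p-c\|^2-\|p-c'\|^2+2\ip{\xi}{p-c}>v.
\]
This is a formula in $k^2$ affine inequalities in the features $(p,\xi,\ip p\xi)$. By Fact~\ref{fact:vc} and the inequalities of Markov and Chebyshev, the following hold together with probability at least $0.9$:
\begin{enumerate}
\item[(1)] $\disc_{2k}(\widehat\mu-\mu_1)\lesssim\alpha$;
\item[(2)] $|\frac1n\sum_i(\one[\psi_i>v]-\Pr[\psi_i>v])|\lesssim\alpha$ for all $C$ and $v$;
\item[(3)] $|\frac1n\sum_i\|\xi_i\|^2-d|\lesssim\alpha$, and the event of Lemma~\ref{lem:union} occurs.
\end{enumerate}
Fix $C$ and let $B=1+\sqrt{\cost(\mu,C)}$. We have
\[
\cost(\widehat\mu-\mu_1,C)=\frac1n\sum_i(\psi_i-\E\psi_i)+\frac1n\sum_i(\|\xi_i\|^2-d).
\]
By \eqref{eq:psi}, $\frac1n\sum_i\E\psi_i^2\lesssim B^2$. Clip each $\psi_i$ to $[-M,M]$, where $M=B/\sqrt\alpha$. Integrating (2) over $v\in[-M,M]$ shows that the average of the clipped values differs from its expectation by $\lesssim M\alpha=B\sqrt\alpha$. Clipping changes the expectation by $\lesssim B^2/M=B\sqrt\alpha$.

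It remains to bound the effect of clipping on the empirical average. By (2) and Markov's inequality, the sets $\{i:\psi_i>M\}$ and $\{i:\psi_i\le-M\}$ have size $s\lesssim\alpha n$, so $W_s^2/n\lesssim\alpha\log(1/\alpha)$. Lemma~\ref{lem:union}, applied to each set, shows that clipping changes the average by $\lesssim B\sqrt{\alpha\log(1/\alpha)}$.

For large $c_2$ we have $k^{O(1)}\sqrt{\alpha\log(1/\alpha)}\le\alpha^{2/5}=\zeta$, which gives both parts of \eqref{eq:test}. \qed

\subsection{Proof of Lemma~\ref{lem:stable}: Stability of deconvolution}

In the following claims, $\Lambda=\mu-\nu$ is any difference of two probability measures.

\begin{claim}[\bf Reducing the variance]\label{cl:lines}
If $\disc_T(\Lambda_1)\le\zeta\le1$, then $\disc_T(\Lambda_t)\le2^{T/2}\zeta^{t/4}$ for $0<t\le1$.
\end{claim}
\begin{proof}
Let $K$ be an intersection of at most $T$ halfspaces. Their normals span a subspace $V$ of dimension $r\le T$, and $K$ is invariant under translations orthogonal to $V$. For $\re z>0$ define
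\[
\phi_z(y)=(2\pi z)^{-r/2}e^{-\|y\|^2/(2z)}\quad(y\in V),\qquad F(z)=\int_V\Lambda(K-y)\,\phi_z(y)\,dy.
\]
Then $F$ is holomorphic, $F(t)=\Lambda_t(K)$ for real $t>0$, and $\int_V|\phi_z|=(|z|/\re z)^{r/2}$. Since $|\Lambda(K-y)|\le1$, the function $G(z)=z^{-r/2}F(z)$ satisfies $|G(z)|\le(\re z)^{-r/2}$.

For real $z>1$ we also have $F(z)=\int_V\Lambda_1(K-y)\phi_{z-1}(y)\,dy$. By the identity theorem this holds whenever $\re z>1$. On the line $\re z=2$ it gives $|G(z)|\le\zeta(|z-1|/|z|)^{r/2}\le\zeta$.

The function $G$ is bounded on the strip $t/2\le\re z\le2$. With $\vartheta=\frac{t/2}{2-t/2}\ge t/4$, Hadamard's three-lines theorem gives
\[
|G(t)|\le(2/t)^{(1-\vartheta)r/2}\zeta^{\vartheta}\le(2/t)^{r/2}\zeta^{t/4}.
\]
Multiplying by $t^{r/2}$ proves the claim.
\end{proof}

\begin{claim}[\bf Reducing the number of facets]\label{cl:facets}
For integers $m\ge1$ and $T\ge0$,
\[
\disc_m(\Lambda)\le4e^{-T/\sqrt m}+(3m)^T\disc_{\min\{T,m\}}(\Lambda).
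\]
\end{claim}
\begin{proof}
This is the Chebyshev construction of \cite{LN90}. Let $\mathsf T_T$ be the Chebyshev polynomial of degree $T$, and let $p(s)=\mathsf T_T(1+\frac{1-s}m)/\mathsf T_T(1+\frac1m)$. Since $1+\frac1m\ge\cosh(m^{-1/2})$, the denominator is at least $\cosh(T/\sqrt m)$. So $p(0)=1$, and $|p(s)|\le\min\{1,2e^{-T/\sqrt m}\}$ for $1\le s\le m$.

On $\{0,1\}^m$, expand $p(m-\sum_jb_j)=\sum_{|J|\le T}a_J\prod_{j\in J}b_j$. M\"obius inversion gives $|a_J|\le2^{|J|}$, so $\sum_J|a_J|\le(2m+1)^T\le(3m)^T$. For halfspaces $H_1,\dots,H_m$, the function $\sum_Ja_J\one_{\bigcap_{j\in J}H_j}$ is within $2e^{-T/\sqrt m}$ of $\one_{\bigcap_{j\le m}H_j}$ everywhere. Integrate against $\Lambda$, whose total variation norm is at most $2$.
\end{proof}

\begin{claim}[\bf From polytopes to costs]\label{cl:cost}
If $\mu,\nu$ have finite second moments and $R$ is as in Lemma~\ref{lem:stable}, then for every $t>0$,
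\[
|\cost(\Lambda_{2t},C)-\cost(\Lambda_t,C)|\le O(k^2)\sqrt{\disc_{2k}(\Lambda_t)}\,\big(R\sqrt t+t\big).
\]
\end{claim}
\begin{proof}
Translate so that $0\in C$. Let $V$ be the span of $C$, and let $x_V$ be the projection of $x$ onto $V$. Let $q(x)$ be the center nearest to $x$, with ties broken in a fixed order. Put
\[
f(x)=\dist^2(x,C)-\|x\|^2=\min_{c\in C}\big(\|c\|^2-2\ip xc\big).
\]
Both $f$ and $q$ depend only on $x_V$, and $\int\|x\|^2d\Lambda_t$ does not depend on $t$. Also $f(x+\xi)-f(x)=-2\int_0^1\ip{\xi}{q(x+u\xi)}\,du$. Let $\xi\sim N(0,tI_V)$. Since $\E\ip\xi{q(x)}=0$,
\[
\cost(\Lambda_{2t},C)-\cost(\Lambda_t,C)=-2\,\E\int_0^1\!\!\int Z(x)\,d\Lambda_t(x)\,du,\qquad Z(x):=\ip{\xi}{q(x+u\xi)-q(x)}.
\]
Fix $\xi$ and $u$. The pair $(q(x),q(x+u\xi))$ partitions $\R^d$ into at most $k^2$ cells $K$, and $Z$ takes a constant value $Z_K$ on each. Up to a null set, each cell is an intersection of at most $2k$ halfspaces. As $\Lambda_t$ has a density, Cauchy--Schwarz gives
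\[
\Big|\int Z\,d\Lambda_t\Big|\le\Big(\sum_K|\Lambda_t(K)|\Big)^{1/2}\Big(\sum_KZ_K^2|\Lambda_t(K)|\Big)^{1/2}\le k\sqrt{\disc_{2k}(\Lambda_t)}\ \|Z\|_{L_2(\mu_t+\nu_t)}.
\]
By the triangle inequality, $|Z(x)|\le\|\xi\|\,(2\,\dist(x_V,C)+2\|\xi\|)$. Since $\dim V<k$, the function $\dist(x_V,C)$ has norm at most $R+2\sqrt{tk}$ in $L_2(\mu_t+\nu_t)$, and $\E\|\xi\|^2\le tk$. So the expectation of $\|Z\|_{L_2(\mu_t+\nu_t)}$ is $O(R\sqrt{tk}+tk)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $0<t\le1$. Apply Claim~\ref{cl:facets} to $\Lambda_t$ with $m=2k$ and $T=\lfloor tL/(8\log 9k)\rfloor$, and then apply Claim~\ref{cl:lines}. This gives
\[
\disc_{2k}(\Lambda_t)\le4e^{-T/\sqrt{2k}}+(9k)^Te^{-tL/4}\le8e^{-tL/\kappa}.
\]
Let $\tau\le1$ be the smallest integer power of $2$ that is at least $4\kappa\log k/L$. For $t=2^j\tau\le1$ we get $\sqrt{\disc_{2k}(\Lambda_t)}\le3k^{-2^{j+1}}$. Summing Claim~\ref{cl:cost} over $t=\tau,2\tau,\dots,1/2$ yields
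\[
|\cost(\Lambda_1,C)-\cost(\Lambda_\tau,C)|\le\sum_{j\ge0}O\big(2^jk^{2-2^{j+1}}\big)(R\sqrt\tau+\tau)=O(R\sqrt\tau+\tau).
\]
Finally, $\cost(\Lambda_\tau,C)-\cost(\Lambda,C)=\int\E_{\xi\sim\gamma_\tau}\psi_C(x,\xi)\,d\Lambda(x)$, which is $O(R\sqrt{\tau\log k}+\tau\log k)$ in absolute value by \eqref{eq:psi}. Since $\tau\log k\le8D$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: The lower bound}\label{sec:lower}

We write $\|\cdot\|_1$ for the total variation norm of a signed measure. Given laws $\lambda^0,\lambda^1$ on $\R$ and laws $\pi_0,\pi_1$ on $[0,1]$, define two laws on $\R^m$ by
\begin{equation}\label{eq:mixture}
\nu^b:=\int\big((1-t)\lambda^0+t\lambda^1\big)^{\otimes m}\,d\pi_b(t),\qquad b\in\{0,1\}.
\end{equation}
The first two lemmas supply the ingredients. The third bounds the distance between $\nu^0$ and $\nu^1$ after noise is added.

\begin{lemma}[\bf Hiding an atom]\label{lem:atom}
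Let $q\ge1$ be an integer, $0<h\le q$, $\omega\ge1$ and $a=h^2/(16eq\omega)$. There are laws $\lambda^0,\lambda^1,\bar\lambda^0,\bar\lambda^1$ on $\R$ such that:
\begin{enumerate}
\item[(1)] $\bar\lambda^0$ is supported on $(-\infty,0]$, while $\bar\lambda^1$ has mass $w\ge e^{-h}$ at $a$ and the rest on $(-\infty,0]$;
\item[(2)] $\|\lambda^b-\bar\lambda^b\|_1=O(2^{-q})$ for $b\in\{0,1\}$;
\item[(3)] $\|(\lambda^1-\lambda^0)*\gamma_1\|_1=O(e^{-\omega^2/16})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\bf Matching moments]\label{lem:prior}
Let $J$ be a compact interval, $\varphi:J\to[0,1]$ continuous, and $N\ge0$ an integer. Suppose $s,s'\in J$ satisfy $|\varphi(s)-\varphi(s')|\ge1/4$ and $32N^2|s-s'|\le|J|$. Then there are laws $\pi_0,\pi_1$ on $J$ with equal moments up to order $N$ and $\int\varphi\,d\pi_1-\int\varphi\,d\pi_0\ge1/8$.
\end{lemma}

\begin{lemma}[\bf Composition]\label{lem:compose}
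Suppose $\pi_0,\pi_1$ are supported on $[0,\tau]$ and have equal moments up to order $N$. Let $f_b$ be the density of $\lambda^b*\gamma_1$, let $\zeta=\int|f_1-f_0|$, and let $\chi^2=\int(f_1-f_0)^2/f_0$. Then
\[
\|(\nu^1-\nu^0)*\gamma_1\|_1\le\min\bigg\{\sum_{j>N}\binom mj(\tau\zeta)^j,\ \Big(\sum_{j>N}\binom mj(\tau^2\chi^2)^j\Big)^{1/2}\bigg\}.
\]
\end{lemma}

\noindent
\textbf{Padded datasets.}
Let $e_1,\dots,e_d$ be the standard basis, and identify $\R^m$ with the span of $e_1,\dots,e_m$. For $R>0$, the \emph{padded dataset} of $\nu^b$ contains $\lfloor n/4k\rfloor$ copies of each of the $2k$ sites $\pm Re_1,\dots,\pm Re_k$. Its remaining points, at least $n/2$ of them, are drawn independently from $\nu^b$ and called \emph{active}. A center is at distance less than $R/\sqrt2$ from at most one site. Every center set therefore leaves $k$ sites at distance at least $R/\sqrt2$, and
\begin{equation}\label{eq:pad}
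\OPT_P\ge k\cdot\frac n{8k}\cdot\frac{R^2}2=\frac{nR^2}{16}.
\end{equation}
If $\|(\nu^1-\nu^0)*\gamma_1\|_1\le2n^{-2}$, then the two laws of $\hP$ are within total variation distance $1/n$. In that case no test identifies $b$ with probability $0.6$ under both hypotheses.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
m=k-1,\qquad q=\lceil c_4\log k\rceil,\qquad N=\big\lfloor\tfrac16\sqrt{me^{-h}}\big\rfloor,\qquad\omega^2=c_4\Big(\log k+\frac{\log n}{N+1}\Big).
\]
Take $a$, $w$ and the laws from Lemma~\ref{lem:atom}. Since $N+1=\Omega(\sqrt k\,e^{-h/2})$, it suffices to prove $D^\star\ge10^{-8}a^2$.

\emph{The two hypotheses.} Let $\varphi(t)=1-(1-tw)^m$ on $[0,1]$ and $s'=\min\{1,e^h/m\}$. We have $\varphi(0)=0$. Also $ms'w\ge\min\{m/k,1\}\ge1/2$, so $\varphi(s')\ge1/4$. As $32N^2s'\le1$, Lemma~\ref{lem:prior} gives $\pi_0,\pi_1$, and we define $\nu^0,\nu^1$ by \eqref{eq:mixture}. For large $c_4$, Lemma~\ref{lem:atom}(3) gives $m\zeta\le\min\{1/2,n^{-2/(N+1)}\}$. Hence, by Lemma~\ref{lem:compose},
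\[
\|(\nu^1-\nu^0)*\gamma_1\|_1\le2(m\zeta)^{N+1}\le2n^{-2}.
\]

\emph{A statistic that separates them.} Let $Y(x)$ be $\max_{j\le m}x_j/a$ clipped to $[0,1]$. If we used $\bar\lambda^0,\bar\lambda^1$ in \eqref{eq:mixture}, the mean of $Y$ would be exactly $\int\varphi\,d\pi_b$. Using $\lambda^0,\lambda^1$ changes it by $O(m2^{-q})\le0.01$. Thus $\E_{\nu^1}Y-\E_{\nu^0}Y\ge0.1$.

\emph{Reading the statistic from a coreset.} Let $P$ be the padded dataset of $\nu^b$. Choose $R\ge2a$ so large that, for either $b$, all active points have norm at most $R$ with probability $0.99$. Let $C=\{Re_1,\dots,Re_k\}$, and obtain $C'$ by replacing $Re_k$ with $\sqrt{R^2-2Ra}\,e_k$. An active point has $x_k=0$, so
\begin{align*}
\dist^2(x,C)&=\|x\|^2+R^2-2R\max\{0,x_1,\dots,x_m\},\\
\dist^2(x,C')&=\|x\|^2+R^2-2R\max\{a,x_1,\dots,x_m\}.
\end{align*}
The difference is $2Ra(1-Y(x))$. The contribution of the padding to both costs is known.

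Suppose an algorithm meets Definition~\ref{def:D} with $D\le10^{-8}a^2$. Both costs are at most $4nR^2$, and $\rho_P\le16/R^2$ by \eqref{eq:pad}. So its output estimates each cost within $n(64D+16R\sqrt D)\le0.002\,nRa$. This determines the average of $Y$ over the active points within $0.004$. By Hoeffding's inequality, that average is within $0.04$ of $\E_{\nu^b}Y$ with probability $0.99$. We can therefore identify $b$ with probability at least $0.88$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:atom}: Hiding an atom}

Let $A=q/(4e\omega)$, so that $a=Ah^2/(4q^2)\le A$. Let $y_0,\dots,y_q\in[-A,0]$ be the points where $\mathsf T_q(1+2y/A)=\pm1$, and let $\ell_0,\dots,\ell_q$ be the Lagrange basis at these points. The numbers $\ell_j(a)$ alternate in sign, as do the values of the Chebyshev polynomial. Therefore
\[
1\le M:=\sum_j|\ell_j(a)|=\mathsf T_q\Big(1+\frac{h^2}{2q^2}\Big)\le\mathsf T_q(\cosh(h/q))\le e^h.
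\]
Put $w=2/(1+M)\ge e^{-h}$ and $\bar\eta=w\big(\delta_a-\sum_j\ell_j(a)\delta_{y_j}\big)$. This signed measure annihilates all polynomials of degree at most $q$, and $\|\bar\eta\|_1=2$. Its positive part $\bar\lambda^1$ and negative part $\bar\lambda^0$ are thus probability measures, and they satisfy (1).

Next we remove the low frequencies of $\bar\eta$. Fix an even real Schwartz function $\phi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\phi_\omega(x)=\omega\phi(\omega x)$ and $g=\bar\eta*\phi_\omega$. Bernstein's inequality for band-limited functions \cite[Chapter 11]{Boa54} gives $\|\phi_\omega^{(q)}\|_1\le(2\omega)^q\|\phi\|_1$. By Taylor's formula and the vanishing moments of $\bar\eta$,
\[
\|g\|_1\le2\,\frac{A^q}{q!}\,\|\phi_\omega^{(q)}\|_1\le2\|\phi\|_1\Big(\frac{2eA\omega}q\Big)^q=O(2^{-q}).
\]
As $\int g=0$, the positive and negative parts $g_+,g_-$ both have mass $s=\|g\|_1/2$. Define
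\[
\lambda^1=\frac{\bar\lambda^1+g_-}{1+s},\qquad\lambda^0=\frac{\bar\lambda^0+g_+}{1+s}.
\]
These are probability measures satisfying (2).

The Fourier transform of $\eta=\lambda^1-\lambda^0=(\bar\eta-g)/(1+s)$ vanishes on $[-\omega,\omega]$. Hence $\eta*\phi_{\omega/2}=0$, and $\eta*\gamma_1=\eta*v$ with $v=\gamma_1-\gamma_1*\phi_{\omega/2}$. The transform $\widehat v(y)=e^{-y^2/2}(1-\widehat\phi(2y/\omega))$ vanishes for $|y|\le\omega/2$. By Cauchy--Schwarz and Plancherel, $\|v\|_1=O(\|\widehat v\|_2+\|\widehat v\,'\|_2)=O(e^{-\omega^2/16})$. This proves (3). \qed

\subsection{Proofs of Lemmas~\ref{lem:prior} and~\ref{lem:compose}: Matching moments and composition}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $p$ be a best uniform approximation to $\varphi$ of degree at most $N$, with error $E\le1$. Then $\|p\|_\infty\le2$, and Markov's inequality for polynomials \cite{DL93} gives $\|p'\|_\infty\le4N^2/|J|$. Thus $\frac14\le2E+4N^2|s-s'|/|J|\le2E+\frac18$, that is, $2E\ge\frac18$.

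By the Hahn--Banach and Riesz theorems, some signed measure of norm $2$ annihilates the polynomials of degree at most $N$ and integrates $\varphi$ to $2E$. Its positive and negative parts are the required $\pi_1$ and $\pi_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Let $u=f_1/f_0-1$. Relative to $f_0^{\otimes m}$, the measure $(\nu^1-\nu^0)*\gamma_1$ has density
\[
\int\prod_{j\le m}(1+tu(y_j))\,d(\pi_1-\pi_0)(t)=\sum_{J\subseteq[m]}\Big(\int t^{|J|}d(\pi_1-\pi_0)\Big)\prod_{j\in J}u(y_j).
\]
The coefficients vanish for $|J|\le N$, and are at most $\tau^{|J|}$ in absolute value otherwise. The product indexed by $J$ has norm $\zeta^{|J|}$ in $L_1(f_0^{\otimes m})$, which gives the first bound. If $\chi^2<\infty$, the products are orthogonal in $L_2(f_0^{\otimes m})$ with squared norms $\chi^{2|J|}$, which gives the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:level}: Lower bounds at a given noise level}\label{sec:level}

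We now need hard distributions with small second moments, so we use sparse vectors. Here $o(1)$ refers to $k\to\infty$. Set
\[
u=\lfloor k/2\rfloor-1,\quad m=2u,\quad\ell=\lfloor u/100\rfloor,\quad N=\lceil k^{1/4}\rceil,\quad\tau=\frac{1+64N^2}m,\quad a^2=\frac{\log k}8,
\]
and $\delta=1/3000$. In \eqref{eq:mixture}, let $\lambda^0$ and $\lambda^1$ be the point masses at $0$ and $a$. A sample of $\nu^b$ is then $a\one_A$ for a random set $A\subseteq[m]$. Define $G_b(v)=\int(1-(1-t)^v)\,d\pi_b(t)$ for $v\ge0$. This function is nondecreasing and concave. For integers $v\le m$ it equals $\Pr[A\cap[v]\ne\emptyset]$.

\begin{lemma}[\bf Sparse hypotheses]\label{lem:sparse}
There are laws $\pi_0,\pi_1$ on $[0,\tau]$ with mean $1/m$ such that $\|(\nu^1-\nu^0)*\gamma_1\|_1\le n^{-2}$, $G_b(k)\le\frac34+o(1)$, and
\begin{equation}\label{eq:slope}
G_1(u+\ell)-G_1(u)\ \ge\ \delta+\max\{G_0(u+\ell)-G_0(u),\ G_0(u)-G_0(u-\ell)\}.
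\end{equation}
In particular, $\E|A|=1$ and $G_b(v+1)-G_b(v)\le1/m$.
\end{lemma}

\begin{lemma}[\bf Centers on the axes are nearly optimal]\label{lem:axes}
For every set $C$ of $v\le k$ points, $\cost(\nu^b,C\cup\{0\})\ge a^2(1-G_b(v)-o(1))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
(i) Let $P$ be the padded dataset of $\nu^b$ with $R=\rho^{-1/2}\ge a$. With probability $0.99$, the squared norms of the active points sum to at most $100na^2$. Then $C_v=\{Re_1,\dots,Re_v\}$ has cost $O(nR^2)$, and \eqref{eq:pad} gives $\rho_P=\Theta(\rho)$. For an active point,
\[
\dist^2(x,C_v)=\|x\|^2+R^2-2Ra\,\one[A\cap[v]\ne\emptyset].
\]
Suppose that, on all such datasets, an algorithm has error below a sufficiently small multiple of $a/R$ with probability more than $3/4$. From its costs at $C_u$ and $C_{u+\ell}$, and by Hoeffding's inequality, we estimate $G_b(u+\ell)-G_b(u)$ within $\delta/3$ with probability at least $0.73$. By \eqref{eq:slope} this identifies $b$, a contradiction. Finally, $a/R=\sqrt{(\rho\log k)/8}$.

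(ii) Let $z=5a\sqrt m\,e_k$. Let $\Gamma^b$ be the equal mixture of $\nu^b$ and the translate of $\nu^{1-b}$ by $z$, and let $P$ consist of $n$ independent samples of $\Gamma^b$. The two laws of $\hP$ are again within total variation distance $1/n$. Write $\bar G=(G_0+G_1)/2$.

Place centers at $0$ and $z$. Add the centers $ae_1,\dots,ae_{u+\ell}$ to the copy of $\nu^1$ and $ae_1,\dots,ae_{u-\ell}$ to the copy of $\nu^0$, translated as needed. This uses at most $k$ centers and costs $a^2\big(1-\frac12G_1(u+\ell)-\frac12G_0(u-\ell)\big)$. Lemmas~\ref{lem:sparse} and~\ref{lem:axes} therefore give
\begin{equation}\label{eq:optG}
a^2/5\ \le\ \min_C\cost(\Gamma^b,C)\ \le\ a^2\big(1-\bar G(u)-\delta/2\big).
\end{equation}

Now take any center set $C$. Let $v_1$ and $v_2$ count its centers within distance $2a\sqrt m$ of $0$ and of $z$, so that $v_1+v_2\le k\le2u+3$. For a point of either copy, the origin of that copy is at least as close as any center not counted for it. In $(\Gamma^0+\Gamma^1)/2$, both copies have law $(\nu^0+\nu^1)/2$. By Lemma~\ref{lem:axes} and concavity,
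\begin{equation}\label{eq:avg}
\frac{\cost(\Gamma^0,C)+\cost(\Gamma^1,C)}{2a^2}\ge1-\frac{\bar G(v_1)+\bar G(v_2)}2-o(1)\ge1-\bar G(u)-o(1).
\end{equation}

All points lie in the ball of radius $6a\sqrt m$ in $\R^k$. We project the algorithm's centers onto this ball, which increases no cost. The sets $\{x\in\R^k:\dist^2(x,C)>v\}$ have VC dimension $O(k^2\log k)$. Integrating Fact~\ref{fact:vc} over $v$ shows that, with probability $0.99$, every $C$ in the ball satisfies
\[
|\cost(P,C)/n-\cost(\Gamma^b,C)|=O\big(a^2k^2\sqrt{(\log k)/n}\big)=o(a^2).
\]
On this event, \eqref{eq:optG} gives $\rho_P=\Theta(1/\log k)$. Moreover, any $C$ with $\cost(P,C)\le(1+\delta/4)\OPT_P$ has $\cost(\Gamma^b,C)\le a^2(1-\bar G(u)-\delta/5)$. By \eqref{eq:avg}, no $C$ satisfies this for both values of $b$. An algorithm with ratio $1+\delta/4$ and success probability above $3/4$ would thus identify $b$ with probability $0.74$, a contradiction.
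\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}: Sparse hypotheses}

Apply Lemma~\ref{lem:prior} to $\varphi(t)=(1-t)^u$ on $J=[1/m,\tau]$, using $\varphi(1/m)\ge1/2$ and $\varphi(3/m)\le1/4$. Call the resulting laws $\pi_0',\pi_1'$. Following the change of measure in \cite{WY16}, let $d\pi_b=d\pi_b'/(mt)$ on $J$, and put the remaining mass at $0$. Then $\pi_0,\pi_1$ have mean $1/m$ and equal moments up to order $N$.

In Lemma~\ref{lem:compose} we have $\chi^2=e^{a^2}-1\le k^{1/8}$, so $em\tau^2\chi^2/N=O(k^{-1/8})\le e^{-5}$. The second bound of that lemma is at most $(\sum_{j>N}e^{-5j})^{1/2}\le e^{-2N}\le n^{-2}$.

The function $(1-(1-t)^m)/(mt)$ is decreasing in $t$. Hence $G_b(m)\le1-(1-1/m)^m\le3/4$, and $G_b(k)\le3/4+3/m$.

Finally, let $g_b(v)=G_b(v+1)-G_b(v)=\frac1m\int(1-t)^v\,d\pi_b'$. By construction, $g_1(u)-g_0(u)\ge1/(8m)$. Since $t(1-t)^v\le1/(v+1)$, we have $|g_b(v)-g_b(u)|\le0.02/m$ for integers $v$ with $|v-u|\le\ell$. So $g_1(v)-g_0(v')\ge1/(12m)$ for all such $v,v'$. Summing $\ell$ of these inequalities gives \eqref{eq:slope}, because $\ell/(12m)\ge\delta$. \qed

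\subsection{Proof of Lemma~\ref{lem:axes}: Centers on the axes are nearly optimal}

Rescale so that $a=1$. The \emph{gain} of a center $c$ at the point $\one_A$ is $2\ip{\one_A}c-\|c\|^2$. Since $\E|A|=1$, we must show that the expected maximum gain over $C\cup\{0\}$ is at most $G_b(v)+o(1)$.

Let $\beta=\tau^{1/5}=o(1)$. In each center, set to zero all coordinates outside $[m]$ and all coordinates that are at most $\beta$. This lowers each gain by at most $2\beta|A|$, which has mean $o(1)$. We may thus assume that all nonzero coordinates exceed $\beta$.

Consider a center with support $H$, and let $s=|A\cap H|$. Its gain is at most $s-\beta^2(|H|-s)$, which is positive only if $s\ge\beta^2|H|/2$. Let $j=\max\{2,\lceil\beta^2|H|/2\rceil\}$. Given $t$, the expected positive part of the gain on the event $s\ge2$ is at most
\[
\E[s\,\one_{s\ge j}]\le j\,\E\binom sj=j\binom{|H|}jt^j\le j\Big(\frac{2et}{\beta^2}\Big)^j\le\Big(\frac{4et}{\beta^2}\Big)^2.
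\]
As $\E t^2\le\tau/m$, these events contribute $O(k\tau/(m\beta^4))=o(1)$ over all centers.

A center with $s\le1$ has gain at most $\max_{i\in A}y_i$, where $y_i=\max_{c\in C\cup\{0\}}(2c_i-\|c\|^2)\in[0,1]$ and an empty maximum is $0$. If a center $c$ attains $y_i$ for all $i$ in a set $I$, then $\sum_{i\in I}y_i\le2\sqrt{|I|}\,\|c\|-|I|\,\|c\|^2\le1$. Hence $\sum_iy_i\le v$. The function $y\mapsto\E\max_{i\in A}y_i$ is convex and symmetric. Its maximum over $\{y\in[0,1]^m:\sum_iy_i\le v\}$ is attained at a $0/1$ vector, where it is at most $G_b(v)$. \qed

\section{Proof of Theorem~\ref{thm:poly}: A polynomial-time construction}\label{sec:poly}

View $P$, $\hP$ and $\Xi=\hP-P$ as $n\times d$ matrices, and let $\Pi'=I-\Pi$. We write $\|\cdot\|$ for the operator norm and $s_j$ for the $j$-th singular value.

\begin{lemma}[\bf The discarded directions]\label{lem:pca}
With probability at least $0.97$, we have $\|\Xi\|^2=O(n)$, $|\|\Xi\|_F^2-nd|=O(n)$, and $b^2:=k\|P\Pi'\|^2=O(\eps^2\OPT_P+n)$.
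\end{lemma}
\begin{proof}
Let the columns of $U$ be an orthonormal basis for the column space of $P$. There are at most $d$ of them. With probability $0.97$ we have $\|\Xi^\top\Xi-nI\|=O(\sqrt{nd})$ by \cite[Theorem 4.6.1]{Ver18}, $\|U^\top\Xi\|=O(\sqrt d)$ by a union bound over nets, and $|\|\Xi\|_F^2-nd|=O(\sqrt{nd})$ by Chebyshev's inequality. This gives the first two statements. For every unit vector $v$ it also gives
\[
\big|\|\hP v\|^2-n-\|Pv\|^2\big|\le O(\sqrt d)\|Pv\|+O(\sqrt{nd})\le\tfrac12\|Pv\|^2+O(\sqrt{nd}).
\]
If $r\ge d$, then $b=0$. Otherwise, the min--max principle yields
\[
\tfrac12\|P\Pi'\|^2-O(\sqrt{nd})\le s_{r+1}^2(\hP)-n\le\tfrac32s_{r+1}^2(P)+O(\sqrt{nd}).
\]
A clustering is an approximation of rank at most $k$, so $(r-k)s_{r+1}^2(P)\le\OPT_P$. Also $k\sqrt{nd}\le n$. The bound on $b$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Assume the events of Lemmas~\ref{lem:union} and~\ref{lem:pca}, and that Line 3 succeeds. Fix $C$. Let $Z$ be any $n\times d$ matrix with rows in $C$, and let $x=\|P-Z\|_F$. Expanding the squares gives
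\begin{equation}\label{eq:expand}
\|\hP\Pi-Z\|_F^2+\Delta-x^2=2\ip{P\Pi'}{Z\Pi'}+2\ip{\Xi}{P-Z\Pi}+\big(\|\Xi\|_F^2-nd\big).
\end{equation}
Let $Q$ be the projection onto the column space of $Z$. It has rank at most $k$, so $\|QP\Pi'\|_F\le b$. From $Z\Pi'=Q(Z-P)\Pi'+QP\Pi'$ we get $\|Z\Pi'\|_F\le x+b$. Therefore
\[
|\ip{P\Pi'}{Z\Pi'}|=|\ip{QP\Pi'}{Z\Pi'}|\le b(x+b),\qquad\|P-Z\Pi\|_F\le2x+b.
\]
The matrix $Z\Pi$ has at most $k$ distinct rows, so Lemma~\ref{lem:union} gives $|\ip\Xi{P-Z\Pi}|\le W_n(2x+b)$. Thus \eqref{eq:expand} is $O(Bx+B^2)$ in absolute value, where $B=\eps\sqrt{\OPT_P}+\sqrt{n\log k}$. Minimizing over $Z$ with Fact~\ref{fact:square}(b),
\[
|\cost(\hP\Pi,C)+\Delta-\cost(P,C)|=O\big(B\sqrt{\cost(P,C)}+B^2\big).
\]
Moreover, $\|\hP\Pi-Z\|_F\le x+\|Z\Pi'\|_F+\sqrt r\,\|\Xi\|$. The additional error from Line 3 is therefore at most $\cost(\hP\Pi,C)/r=O(\eps^2\cost(P,C)+B^2)$. Dividing by $\cost(P,C)\ge\OPT_P$ proves the bound. The size of $S$ is $\widetilde O(k^{3/2}r^2)=\widetilde O(k^{7/2}\eps^{-4})$.
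\end{proof}

\section{Conclusion, limitations, and future work}

For \kMeans\ coresets, Gaussian noise in $d\ge k$ dimensions behaves like noise in $\log k$ dimensions. No algorithm reduces this by more than a constant factor until the number of points is exponential in about $\sqrt k$. From then on, the effective dimension decays like $\sqrt k/\log n$.

Several gaps remain. For $\log n\ge k^{1/2-o(1)}$, our bounds differ by powers of $\log k$. The instances behind Theorem~\ref{thm:lower} have small $\rho_P$, and our lower bound at each individual noise level covers only $n\le\exp(k^{1/4})$. We have not determined $D^\star$ for $d<k$. Theorem~\ref{thm:level}(ii) locates the critical noise level for finding centers, but not the best approximation ratio below it. On the algorithmic side, it would be useful to remove the offset in Theorem~\ref{thm:poly} and to reach the optimal coreset size in polynomial time. The results are theoretical, and we have not evaluated the algorithms on data.

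\appendix

\section{Extensions}

\subsection{Extension to Laplace noise}

Lemma~\ref{lem:compose} holds for any noise with independent, identically distributed coordinates that have a positive density. Section~\ref{sec:level} uses the noise only through the bound $\chi^2\le k^{1/8}$. For Laplace noise of variance $1$ we have $f_1/f_0\le e^{\sqrt2a}$, so this bound holds with $a=(\log k)/(8\sqrt2)$. Hence Theorem~\ref{thm:level} holds for Laplace noise with $\log^2k$ in place of $\log k$.

\subsection{Extension to \kMedian}

In this subsection, $\cost$, $\OPT_P$ and $\err$ refer to sums of unsquared distances. The noise term obtained in \cite{HLVYZ25} is $O(\sqrt d\cdot\sigma n/\OPT_P)$.

\begin{theorem}[\bf The error for \kMedian\ depends on the dimension]\label{thm:median}
Let $n\ge k^2d^4$. Let $B^\star$ be the infimum of all $B$ for which some algorithm achieves $\err(S,P)\le B\sigma n/\OPT_P$ with probability $0.9$ on every $P$ with $\OPT_P>0$. Then $B^\star=O(d^{1/4}+\sqrt{\log k})$. If $d\ge\max\{k,c_5\log^3n\}$, then $B^\star=\Omega(d^{1/4}/\log^{3/4}n)$.
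\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $y_i=\max\{0,\dist^2(p_i+\xi_i,C)-d\}^{1/2}$ and $w_i=w_C(p_i,\xi_i)$. By \eqref{eq:psi} and Fact~\ref{fact:square}(a),
\[
|y_i-\dist(p_i,C)|=O\big(w_i+|\|\xi_i\|^2-d|^{1/2}\big).
\]
With probability $0.98$, the second term has average $O(d^{1/4})$ and $\max_i\|\xi_i\|\le M=O(\sqrt{d+\log n})$. For $v\ge0$, the condition $w_C(p,\xi)>v$ is a disjunction of $k$ affine inequalities in $O(d^2)$ features. Integrating Fact~\ref{fact:vc} over $v\in[0,M]$ shows that, with probability $0.99$, for all $C$,
\[
\frac1n\sum_i\min\{w_i,M\}=O\big(\sqrt{\log k}+M\sqrt{kd^2(\log k)/n}\big)=O(\sqrt{\log k}).
\]
Since $w_i\le\|\xi_i\|\le M$, the sum $\sum_iy_i$ is within $O(n(d^{1/4}+\sqrt{\log k}))$ of $\cost(P,C)$ for all $C$. Output any dataset with the same property.

\emph{Lower bound.} In \eqref{eq:mixture}, take $m=d$ and let $\lambda^0,\lambda^1$ be the point masses at $0$ and $1$. Let $N=\lceil\log n\rceil$ and $\tau=e^{-4}\sqrt{N/d}$. By Bernstein's theorem on approximating $|x|$ \cite{DL93}, every polynomial of degree $N$ has uniform error $\Omega(1/N)$ for $\sqrt t$ on $[0,1]$. The duality in the proof of Lemma~\ref{lem:prior} then gives laws $\pi_0,\pi_1$ on $[0,\tau]$, with equal moments up to order $N$, under which the means of $\sqrt{dt}$ differ by $g=\Omega(d^{1/4}N^{-3/4})$. For large $c_5$ we have $g\ge20$.

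Lemma~\ref{lem:compose} with $\chi^2=e-1$ gives $\|(\nu^1-\nu^0)*\gamma_1\|_1\le n^{-2}$. Given $t$, the squared norm of a sample is binomial with mean $dt$, so its expected norm is within $1$ of $\sqrt{dt}$. Take the padded dataset with $R=\sqrt d$. With probability $0.99$, the average norm of its active points is within $1$ of its expectation. As in \eqref{eq:pad}, $\OPT_P\ge nR/12\ge\cost(P,\{0\})/12$. An algorithm with factor $B$ therefore estimates this average norm within $24B$. It would identify $b$ unless $B=\Omega(g)$.
\end{proof}

\end{document}
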